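\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{A\arabic{lemma}}
\def\E{{\rm E}}
\def\var{{\rm var}}
\def\bx{\mathbf{x}}
\def\bw{\mathbf{w}}
\def\T{^{\sf T}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\X{\mathcal{X}}

\title{The Smallest Attainable Bias in Semi-Supervised Evaluation of Prediction Rules under Stratified Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Estimates of the accuracy of a fitted prediction rule are routinely corrected for overfitting. For semi-supervised evaluation with $n$ labels, Gronsbell, Liu, Tian and Cai average the apparent and cross-validated errors. They argue heuristically that the bias becomes $o(1/n)$ when the fitted parameter minimizes a smooth loss, and leave the general case open. We determine how far any bias correction can go. For the misclassification rate with a continuously differentiable outcome regression, the smallest local worst-case bias of an estimator with variance $O(1/n)$ is $\{\pi^2/2+o(1)\}LJ/(n\log n)$. Here $L$ bounds the uncertainty in the gradient of the regression, and $J$ is the integrated asymptotic variance of the estimated decision boundary. We also find the constant for every higher order of smoothness and its dependence on the permitted variance. With unlimited unlabeled data, we construct an estimator with pointwise bias $o\{1/(n\log n)\}$ and no first-order loss of efficiency, whether or not the working model is correct. No faster pointwise rate is possible. The supervised ensemble misses the optimum by at least a factor of order $\log n$ for every weight, and the Brier score is subject to no such barrier.
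\end{abstract}

\section{Introduction}
In electronic health record research, labels come from costly chart review, and one small labeled sample is often used both to fit a prediction rule and to evaluate it. Gronsbell et al.\ (2022) developed semi-supervised (SS) estimators for this task under stratified sampling. Their targets are the Brier score and the overall misclassification rate (OMR) of the limit of a possibly misspecified working regression model. The apparent error tends to be too small and $K$-fold cross-validation (CV) too large, so they use an ensemble with weight $K/(2K-1)$ on the former. A heuristic expansion gives a bias of $o(1/n)$, provided that the loss is smooth and the fitted parameter minimizes it. Neither premise holds for the OMR, and they pose the general case as an open problem. It is thus not known how much of the bias can be removed, by an ensemble or by any other method.

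The existing literature mostly studies particular corrections. Efron (1983), Burman (1989) and Fushiki (2011) combine resampled and apparent errors. More recently, Huang (2026) developed a second-order bias theory and a CV-based correction for classification risks, and D{\ae}hlen et al.\ (2026) compared training error and CV at order $1/n$. A second line of work treats a \emph{known} nonsmooth function of an unknown mean. There, unbiased estimation of a smooth approximation gains a logarithmic factor (Lepski et al., 1999; Cai and Low, 2011), and approximation theory describes the bias of the jackknife and the bootstrap (Jiao and Han, 2020). General lower bounds on the bias--variance trade-off were given by Low (1995) and Derumigny and Schmidt-Hieber (2023). To our knowledge, none of this work gives the optimal order of the bias for the OMR, or its constant. The OMR is an \emph{unknown} function of an unknown parameter, and both must be learned from the same labels.

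In this paper we find both the order and the constant. Suppose that the outcome regression has $r$ derivatives and that the variance may be of order $n^{-\alpha}$, with $1/2<\alpha\le1$. We show that the smallest local worst-case bias is asymptotic to
\begin{equation}\label{main}
\frac{2\,\K_{r+1}\,L\,J_r}{\{(3/2-\alpha)\,n\log n\}^{(r+1)/2}} .
\end{equation}
Here $\K_{r+1}$ is Favard's constant, $L$ is the radius of the smoothness class, and $J_r$ is an explicit integral over the decision boundary. The setting of Gronsbell et al.\ is $r=\alpha=1$. The lower bound covers all estimators and any amount of unlabeled data. Its proof applies the Hammersley--Chapman--Robbins argument to complex perturbations of the outcome regression, and tests the estimator against the Euler splines of classical approximation theory. The upper bound combines the approximation idea above with debiasing by U-statistics, as in Robins et al.\ (2008). Complex Gaussian variables were used for unbiased estimation by Stefanski (1989).

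Section \ref{sec:pre} describes the data and the problem, and Section \ref{sec:est} constructs the estimator. Section \ref{sec:asym} states the bounds and compares them with ensemble CV. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Data Structure}
Let $y\in\{0,1\}$ and $u=(x,\mathcal S)$, where $x\in\mathbb R^p$ and $\mathcal S\in\{1,\dots,S\}$ is the stratum. Both $p\ge 1$ and $S$ are fixed. Boldface adds an intercept, so that $\bx=(1,x\T)\T$. Stratum $s$ has probability $\rho_s>0$, covariate density $f_s$ and expectation operator $\E_s$, and $f=\sum_s\rho_sf_s$. We observe independent labeled samples of sizes $n_s$ from the strata, with $n=\sum_sn_s$ and $n_s/n\to\rho_{1s}>0$. The unknown is
\[
m(u)={\rm P}(y=1\mid u).
\]
We treat the law of $u$ as known, which corresponds to unlimited unlabeled data. Lower bounds in this setting also hold for a finite cohort. Indeed, given the labeled sample, the remaining data have a law free of $m$. Averaging over them, and over any random CV splits, preserves the mean of an estimator and does not increase its variance.

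\subsection{Problem Set-Up}
The working model is ${\rm P}(y=1\mid x)=g(\theta\T\bx)$. Let $\vartheta$ be the inverse of the map $\theta\mapsto\E\{\bx g(\theta\T\bx)\}$. The limiting parameter is
\[
\bar\theta(m)=\vartheta\{\mu(m)\},\qquad \mu(m)=\E\{\bx\, m(u)\}.
\]
For a fixed threshold $c$ on the scale of the linear predictor, the OMR is
\[
\bar D(m)=D\{\bar\theta(m);m\},\qquad D(\theta;m)=\E\big[m+(1-2m)I(\theta\T\bx>c)\big].
\]
The bias of an estimator $T_n$ is $b_n(m)=\E_mT_n-\bar D(m)$. We will use the matrices
\begin{equation}\label{Sigma}
A=\E\{\bx\bx\T\dot g(\bar\theta\T\bx)\},\qquad
\Gamma=\sum_s\frac{\rho_s^2}{\rho_{1s}}\E_s\{m(1-m)\bx\bx\T\},\qquad \Sigma=A^{-1}\Gamma A^{-1}.
\end{equation}
With $\dot D$ the gradient of $D(\cdot\,;m)$ at $\bar\theta$, we also let
\[
\sigma^2=\sum_s\frac{\rho_s^2}{\rho_{1s}}\E_s\Big[m(1-m)\big\{1-2I(\bar\theta\T\bx>c)+\dot D\T A^{-1}\bx\big\}^2\Big].
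\]
The SS estimators of $\bar\theta$ and $\bar D$ in Gronsbell et al.\ have asymptotic variances $\Sigma$ and $\sigma^2$ when their imputation model is correct.

\section{Estimation Procedure}\label{sec:est}
The estimator is built in two steps. We first replace the indicator in $\bar D$ by a band-limited function. We then estimate a polynomial approximation of the resulting functional without bias.

\subsection{Step 1: Pilot imputation and smoothing}
Fix an integer $r\ge1$. Call a real function $H$ a \emph{smoothing step} if $H(-\infty)=0$, the Fourier transform of $H'$ is infinitely differentiable and supported in $[-1,1]$, and
\[
\int H'(t)\,dt=1,\qquad \int t^jH'(t)\,dt=0\quad(1\le j\le r).
\]
Then $H(t)-I(t>0)$ has an $r$-fold primitive $R_H$ that decays rapidly in both directions. If also $\int t^{r+1}H'(t)\,dt=0$, then $\int R_H=0$. This holds, for example, when the Fourier transform of $H'$ equals one near the origin.

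Set aside $\lceil n_s/\log n\rceil$ labels in each stratum as a pilot sample, leaving $n_s'$ labels. Let $\tilde\mu$ be the $\rho_s$-weighted sum of the pilot means of $\bx y$, and let $\tilde\theta=\vartheta(\tilde\mu)$. Partition $\mathbb R^p$ into cubes of side $1/\log n$. On a cube $\mathcal C$ in stratum $s$, let $\hat m$ be the pilot mean of $yI(x\in\mathcal C)$ divided by $\int_{\mathcal C}f_s$, truncated to $[0,1]$, with $0/0=0$. Compute $\hat\Sigma$ from (\ref{Sigma}) using $\tilde\theta$ and $\hat m$.

Let $\tilde w(x)$ be the orthogonal projection of $x$ on the pilot boundary $\{x:\tilde\theta\T\bx=c\}$. For a tuning constant $\tau\in(0,3/2)$, define
\[
\lambda(x)=\left\{\frac{\tau n\log n}{\tilde\bw(x)\T\hat\Sigma\,\tilde\bw(x)}\right\}^{1/2},\qquad
F_x(\mu)=H\big[\lambda(x)\{\vartheta(\mu)\T\bx-c\}\big].
\]
Thus the rule is smoothed more where its boundary is harder to locate.

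\subsection{Step 2: Unbiased augmentation}
Let $d=\lceil\log^3n\rceil$, and let $P_x$ be the Taylor polynomial of $F_x$ of degree $d-1$ at $\tilde\mu$. The functional
\[
Q(m)=\E\big[m+(1-2m)P_x\{\mu(m)\}\big]
\]
is a polynomial in $m$. Hence there are known bounded symmetric kernels $Q_j$ with
\[
Q(\hat m+\varphi)=\sum_{j=0}^d\E\{Q_j(u_1,\dots,u_j)\varphi(u_1)\cdots\varphi(u_j)\},
\]
where $u_1,u_2,\dots$ are independent copies of $u$. For a set $\mathcal I$ of non-pilot observations, $j_s$ of which lie in stratum $s$, put $W_{\mathcal I}=\prod_s\rho_s^{j_s}(n_s'-j_s)!/n_s'!$. Define
\[
\hat Q=\sum_{|\mathcal I|\le d}|\mathcal I|!\;W_{\mathcal I}\;Q_{|\mathcal I|}(u_{\mathcal I})\prod_{i\in\mathcal I}\{y_i-\hat m(u_i)\}.
\]
The terms with $|\mathcal I|\le1$ form the usual augmented imputation estimator, and the others remove its bias. Our estimator $\hat D_{H,\tau}$ is $\hat Q$ truncated to $[-n^{r+1},n^{r+1}]$. We set it to zero if any step above is undefined.

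\section{Asymptotic Analysis}\label{sec:asym}
Let $\M$ be the set of functions $m$ that are bounded away from $0$ and $1$ and have bounded continuous derivatives in $x\in\mathbb R^p$ up to order $r$. We give $\M$ the $C^r$ norm. Write $|\varphi|_r$ for the supremum of $|\partial_e^r\varphi(u)|$ over $u$ and unit directions $e$. We work near a function $m_0$, and $A$, $\Gamma$, $\Sigma$, $\dot D$ and $\sigma^2$ are evaluated there from now on. Let $\bar\theta_0=\bar\theta(m_0)$, and let $\beta_0$ be its vector of slopes.

\begin{cond}\label{c1}
Each $f_s$ is $r$ times continuously differentiable on $\mathbb R^p$ and vanishes outside a ball $\X$.
\end{cond}
\begin{cond}\label{c2}
The link $g$ maps $\mathbb R$ onto $(0,1)$, is real analytic, and has $\dot g>0$.
\end{cond}
\begin{cond}\label{c3}
$m_0\in\M$, $\beta_0\ne0$, and $f$ is not identically zero on the decision boundary $\B=\{x:\bar\theta_0\T\bx=c\}$.
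\end{cond}

\begin{remark}
The smoothness of $f$ and $m$ assumed by Gronsbell et al.\ corresponds to $r=1$. Condition \ref{c2} covers the logit and probit links. For $m\in\M$, the parameter $\bar\theta(m)$ exists and is unique, because it minimizes a coercive, strictly convex function. The working model need not be correct.
\end{remark}

We measure worst-case bias over the neighborhoods
\[
\N_n(L)=\{m\in\M:\ \|m-m_0\|_\infty\le1/\log n,\ \ |m-m_0|_r\le L\}.
\]
Integrals over $\B$ use surface measure, which for $p=1$ means evaluation at a point. Define
\[
\varsigma(x)=\frac{(\bx\T\Sigma\bx)^{1/2}}{|\beta_0|},\qquad
J_r=\int_\B\varsigma^{r+1}f,\qquad
\K_k=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}} .
\]
Here $n^{-1/2}\varsigma(x)$ is the asymptotic standard error of the position of the SS decision boundary at $x$, and $\K_2=\pi^2/8$. Let $J_r^*>0$ be $J_r$ with $\varsigma$ replaced by the constant $\varsigma_*=(e_0\T\Sigma^{-1}e_0)^{-1/2}/|\beta_0|$, where $e_0=(1,0,\dots,0)\T$.

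\subsection{Lower Bound for All Estimators}
Our main result is the following. It is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Assume Conditions \ref{c1}--\ref{c3}, and let $L>0$ and $\alpha\le1$. Let $T_n$ be any estimators with $\sup_{m\in\N_n(L)}\var_mT_n=O(n^{-\alpha})$. If $\alpha>5/2-2r$ or $p=1$, then
\[
\liminf_{n\to\infty}\ \{(3/2-\alpha)n\log n\}^{(r+1)/2}\sup_{m\in\N_n(L)}|b_n(m)|\ \ge\ 2\K_{r+1}LJ_r .
\]
For every $\alpha\le 1$ and every $p$, the same inequality holds with $J_r^*$ in place of $J_r$.
\end{theorem}

\begin{remark}
With $\alpha=0$, the theorem applies to every estimator taking values in $[0,1]$. This includes the SS, intrinsic efficient and ensemble estimators of Gronsbell et al., with any imputation basis and any number of folds. The working model may be correct at $m_0$.
\end{remark}

\subsection{Asymptotic Properties of $\hat D_{H,\tau}$}
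Let $\nu=\beta_0/|\beta_0|$, $\phi_0=\sum_s\rho_sf_s\{1-2m_0(\cdot,s)\}$ and $b_0=(-1)^r\int_\B\varsigma^{r+1}\partial_\nu^r\phi_0$. The next theorem is proved in Appendix \ref{app:upper}, and its corollaries in Appendix \ref{app:cor}.

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{c1}--\ref{c3}, and let $L\ge0$. Uniformly over $m\in\N_n(L)$, the estimator $\hat D_{H,\tau}$ satisfies
\begin{gather}
\Big|(\tau n\log n)^{(r+1)/2}\,b_n(m)-b_0\int R_H\Big|\le2\|R_H\|_1LJ_r+o(1),\label{ub:bias}\\
\E_m\{\hat D_{H,\tau}-\bar D(m)\}^2\le\{\sigma^2+o(1)\}/n+n^{\tau-3/2+o(1)}.\label{ub:var}
\end{gather}
\end{theorem}

\begin{corollary}\label{cor:exact}
Assume Conditions \ref{c1}--\ref{c3}. Let $L>0$, $0\le\alpha\le1$ and $V>\sigma^2$, and suppose that $\alpha>1/2$, $r\ge2$ or $p=1$. Among estimators whose variance is at most $Vn^{-\alpha}$ on $\N_n(L)$, the infimum of $\sup_{\N_n(L)}|b_n|$ is asymptotic to (\ref{main}). For $r=\alpha=1$ it equals
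\[
\{1+o(1)\}\,\frac{\pi^2}{2}\,\frac{LJ_1}{n\log n}.
\]
\end{corollary}

\begin{remark}
The limit does not depend on $V$, so inflating the variance by a constant factor buys nothing. The factor $3/2-\alpha$ has a simple interpretation. Over a distance $n^{-1/2}$ in $\theta$, the empirical OMR has increments of variance $n^{-3/2}$. Undoing the noise in the fitted parameter up to frequency $(\tau n\log n)^{1/2}/\varsigma$ multiplies this variance by $n^\tau$.
\end{remark}

The estimator in Corollary \ref{cor:exact} uses $m_0$ only to subtract the constant in (\ref{ub:bias}). The next result concerns one fixed distribution at a time, as the expansion of Gronsbell et al.\ does, and needs no such knowledge. Let $\M_*$ be the open set of functions that satisfy Condition \ref{c3}.

\begin{corollary}\label{cor:point}
Assume Conditions \ref{c1} and \ref{c2}.
\begin{enumerate}
\item[(i)] If $\int R_H=0$ and $\tau<1/2$, then at every $m_0\in\M_*$ the estimator $\hat D_{H,\tau}$ has bias $o\{(n\log n)^{-(r+1)/2}\}$ and mean squared error at most $\{\sigma^2+o(1)\}/n$.
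\item[(ii)] Let $|T_n|\le n^C$ for some $C>0$, and let $\epsilon_n\downarrow0$. The set of $m\in\M_*$ at which $T_n$ has bias $O\{\epsilon_n(n\log n)^{-(r+1)/2}\}$ is meagre. In particular, its complement is dense in $\M_*$.
\end{enumerate}
\end{corollary}

For $r=1$, the heuristic rate $o(1/n)$ can therefore be improved to $o\{1/(n\log n)\}$ under arbitrary misspecification, and no further.

\subsection{Ensemble Cross-Validation and the Brier Score}
Consider the supervised ensemble $\omega\hat D^{\rm ap}+(1-\omega)\hat D^{\rm cv}$. Here the working model is fitted by the inverse probability weighted estimating equation, and errors are averaged with weights $\rho_s/n_s$. The number of folds $K\ge2$ is fixed, and the folds divide each stratum equally. Any rule may be used when a fit does not exist. Both propositions below are proved in Appendix \ref{app:prop}.

\begin{prop}\label{prop:ens}
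Assume Conditions \ref{c1}--\ref{c3} with $r=1$. For every $L>0$ and $\omega\in[0,1]$, the supervised ensemble satisfies
\[
\liminf_{n\to\infty}\ n\sup_{m\in\N_n(L)}|b_n(m)|\ \ge\ \frac{K-\omega}{K-1}\,LJ_1 .
\]
\end{prop}

Thus no weight gives a bias that is uniformly $o(1/n)$. The worst-case bias exceeds the optimum in Corollary \ref{cor:exact} by a factor of at least $\{2/\pi^2+o(1)\}\log n$.

Although the two accuracy measures share a first-order theory, the Brier score behaves quite differently.

\begin{prop}\label{prop:brier}
Assume Conditions \ref{c1}--\ref{c3}. There is an estimator of the Brier score $\E\{y-g(\bar\theta\T\bx)\}^2$, not depending on $m_0$ or $L$, with variance $O(1/n)$ and bias $O(n^{-k})$ for every $k$, uniformly on $\N_n(L)$.
\end{prop}

\subsection{Optimal Allocation in Stratified Sampling}
The design enters (\ref{main}) only through $\Sigma$. For $r=1$ we have $J_1=\sum_s\rho_s^2\gamma_s^2/\rho_{1s}$, where
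\[
\gamma_s^2=|\beta_0|^{-2}\int_\B\bw\T A^{-1}\E_s\{m_0(1-m_0)\bx\bx\T\}A^{-1}\bw\,f(w)\,dw .
\]
By the Cauchy--Schwarz inequality, $J_1\ge(\sum_s\rho_s\gamma_s)^2>0$, with equality when $\rho_{1s}\propto\rho_s\gamma_s$. This is the Neyman allocation for locating the decision boundary. Allocation can thus change the constant in the bias, but not its order.

\section{Discussion}\label{sec:disc}
We have shown that bias correction for the OMR has a definite limit, and that reaching it costs nothing in first-order variance. The limit matters when estimates from many small studies are averaged, since averaging reduces variance but not a common bias.

The results have several limitations. The upper bounds assume a known covariate distribution, and we have not determined how much unlabeled data they need. When $r=1$, $p\ge2$ and $0\le\alpha\le1/2$, our bounds match in order but not in constant. Proposition \ref{prop:ens} is proved only for the supervised ensemble, although Theorem \ref{thm:lower} covers the SS ensemble as well. Finally, $\hat D_{H,\tau}$ is a U-statistic of growing order whose role is to show that the lower bound is sharp. We make no claim about its performance in small samples. For practice, the main conclusion is that with one derivative, no method can improve on a worst-case bias of order $1/n$ by more than a logarithmic factor.

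\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Burman, P. (1989). A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \emph{Biometrika} 76.
\item Cai, T.\,T. and Low, M.\,G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann.\ Statist.} 39.
\item D{\ae}hlen, I., Hjort, N.\,L. and Hob{\ae}k Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann.\ Statist.} 51.
\item Efron, B. (1983). Estimating the error rate of a prediction rule: improvement on cross-validation. \emph{J.\ Amer.\ Statist.\ Assoc.} 78.
\item Fushiki, T. (2011). Estimation of prediction error by using $K$-fold cross-validation. \emph{Statist.\ Comput.} 21.
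\item Gronsbell, J., Liu, M., Tian, L. and Cai, T. (2022). Efficient evaluation of prediction rules in semi-supervised settings under stratified sampling. \emph{J.\ R.\ Statist.\ Soc.\ B} 84. arXiv:2010.09443.
\item Huang, Y. (2026). Cross-audit projection for model risk prediction. arXiv:2607.02328.
\item Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans.\ Inform.\ Theory} 66.
\item Krein, M.\,G. (1938). On the best approximation of continuous differentiable functions on the whole real axis. \emph{Dokl.\ Akad.\ Nauk SSSR} 18.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab.\ Theory Related Fields} 113.
\item Littmann, F. (2005). Entire approximations to the truncated powers. \emph{Constr.\ Approx.} 22.
\item Low, M.\,G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Ann.\ Statist.} 23.
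\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Stefanski, L.\,A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm.\ Statist.\ Theory Methods} 18.
\end{list}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Throughout, $\ell=\log n$, the sample size is large, and $C$ denotes constants independent of $n$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. We write $x=w+z\nu$ with $w\in\B$ and $z\in\mathbb R$. By the Landau--Kolmogorov inequality on lines, the derivatives of $m-m_0$ of order less than $r$ tend to zero uniformly over $\N_n(L)$. For any functional $G$, denote its odd part by
\[
G^{\rm o}(m,\psi)=\{G(m+\psi)-G(m-\psi)\}/2 .
\]

We begin with two lemmas. The first limits how the mean of an estimator can respond to a perturbation, and the second gives the response of the target. For an estimator $T$, the formula
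\[
\Lambda(m)=\E\sum_{y_1,\dots,y_n}T\prod_im(u_i)^{y_i}\{1-m(u_i)\}^{1-y_i}
\]
extends $\E_mT$ to bounded complex functions $m$. It is a polynomial on every finite-dimensional affine space of such functions. For $m\in\M$, put $\|\chi\|_m^2=\sum_sn_s\E_s[|\chi|^2/\{m(1-m)\}]$.

\begin{lemma}\label{lem:hcr}
Let $m\in\M$ and $v=\var_mT<\infty$. Let $\chi$ be bounded and complex, and let $\psi$ be bounded and real with $\|\psi\|_m\le1/2$. Then
\[
\text{\rm(a)}\ \ |\Lambda^{\rm o}(m+\chi,\psi)|\le2v^{1/2}\|\psi\|_m\,e^{(\|\chi\|_m+1)^2/2},\qquad
\text{\rm(b)}\ \ |\Lambda^{\rm o}(m,\psi)-\dot\Lambda_m\psi|\le4v^{1/2}\|\psi\|_m^3,
\]
where $\dot\Lambda_m\psi=\sum_i\E_m\{\psi(u_i)(T|_{y_i=1}-T|_{y_i=0})\}$ is linear in $\psi$.
\end{lemma}
\begin{proof}
We have $\Lambda(m+\chi)=\E_m(TZ)$, where
\[
Z=\prod_i\left[1+\frac{\chi(u_i)\{y_i-m(u_i)\}}{m(u_i)\{1-m(u_i)\}}\right].
\]
By independence, $\E_mZ=1$ and $\E_m|Z|^2\le\exp\|\chi\|_m^2$. The Cauchy--Schwarz inequality gives $|\Lambda(m+\chi)-\Lambda(m)|\le v^{1/2}\exp(\|\chi\|_m^2/2)$. Hence the polynomial $\xi\mapsto\Lambda(m+\chi+\xi\psi)-\Lambda(m)$ is bounded by $M=v^{1/2}\exp\{(\|\chi\|_m+1)^2/2\}$ on the disc $|\xi|\le1/\|\psi\|_m$. By Cauchy's estimate, its $j$th coefficient is at most $M\|\psi\|_m^j$ in modulus. Summing over odd $j\ge1$ gives (a). Summing over odd $j\ge3$ with $\chi=0$ gives (b).
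\end{proof}

\begin{lemma}\label{lem:target}
Let $\Psi$ be a smooth, compactly supported function of $x$, and let $\psi=\partial_\nu\Psi$. Suppose that $m$ and $m\pm\psi$ lie in $\N_n(L)$. Let $w+z_m(w)\nu$ be the point at which the boundary of the rule $\bar\theta(m)$ crosses the normal line through $w$. Then
\[
\bar D^{\rm o}(m,\psi)=2\int_\B(\Psi f)\{w+z_m(w)\nu\}\,dw+O\Big(\int|\Psi|\,dx\Big).
\]
\end{lemma}
\begin{proof}
Integration by parts gives $|\E(\bx\psi)|\le C\int|\Psi|$, so $|\bar\theta(m\pm\psi)-\bar\theta(m)|\le C\int|\Psi|$. Since $f$ is bounded with bounded support and $\beta_0\neq0$, the function $D(\theta;m')$ is Lipschitz in $\theta$ near $\bar\theta_0$, uniformly in $m'$. We may therefore hold $\theta$ fixed at $\bar\theta(m)$. The odd part is then
\[
\E\psi-2\int_\B\int_{z_m(w)}^\infty(f\,\partial_\nu\Psi)(w+z\nu)\,dz\,dw ,
\]
and another integration by parts finishes the proof.
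\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
Fix $\epsilon\in(0,1)$ and any $\tau>3/2-\alpha$. Put
\[
Y=(\tau\ell)^{1/2},\qquad h=\pi/Y,\qquad\delta_n=(\tau n\ell)^{-(r+1)/2}.
\]
We construct paths along which the odd part of $\bar D$ changes sign at every step of length $h$, and show that the odd part of $\Lambda$ cannot follow it.

\paragraph{Step 1: Moving the boundary.}
Let $\varphi$ be a compactly supported $C^r$ function that equals $(\rho_s/\rho_{1s})m_0(1-m_0)A^{-1}\bx$ on $\X$ in stratum $s$. Set $m_t=m_0+n^{-1/2}t\T\varphi$. For real $t\in\mathbb R^{p+1}$ with $|t|\le2\ell^3$, we have $m_t\in\N_n(L)$ and $|m_t-m_0|_r=o(1)$. Since $\E(\bx\varphi\T)=\Gamma A^{-1}$,
\[
\bar\theta(m_t)=\bar\theta_0+n^{-1/2}\Sigma t+O(\ell^6/n).
\]
Consequently, for bounded $w$,
\begin{equation}\label{zt}
z_{m_t}(w)=z_t(w)+O(\ell^6/n),\qquad z_t(w)=-\frac{\bw\T\Sigma t}{|\beta_0|\,n^{1/2}} .
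\end{equation}
The definition of the norm also gives, uniformly in such $t$,
\begin{equation}\label{info}
\|n^{-1/2}e\T\varphi\|_{m_t}^2=\{1+o(1)\}\,e\T\Sigma e .
\end{equation}

\paragraph{Step 2: An oscillating target.}
The $(r+1)$-fold periodic primitive of ${\rm sign}(\sin t)$ with mean zero is the Euler spline. Its Fourier series shows that it attains the value $\K_{r+1}$. After translating and mollifying it, we obtain a smooth function $\mathcal E$ with
\[
\mathcal E(t+\pi)=-\mathcal E(t),\qquad|\mathcal E^{(r+1)}|\le1,\qquad\mathcal E(0)\ge(1-\epsilon)\K_{r+1}.
\]

A \emph{patch} is a triple $(\kappa,e,a)$ with the following properties. The function $\kappa:\B\to[0,1]$ is smooth and supported in a fixed bounded set. It has $\int\kappa\ge\ell^{-C}$, and its derivatives up to order $r+1$ are at most $\ell^C$. The vector $e\in\mathbb R^{p+1}$ and the number $a\in[1/C,C]$ satisfy
\begin{equation}\label{patch}
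e\T\Sigma e=1,\qquad \bw\T\Sigma e/|\beta_0|=a+O(\ell^{-3})\quad\text{on the support of }\kappa .
\end{equation}
All estimates below are uniform over patches with the same constants.

Fix a smooth, compactly supported $\eta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$. For a patch and a point $|t|\le\ell^3$, let $\lambda=Yn^{1/2}/a$ and
\[
\Psi_t(x)=(1-\epsilon)L\,\lambda^{-r-1}\,\kappa(w)\,\eta(n^{1/2}z/\ell^4)\,\mathcal E[\lambda\{z-z_t(w)\}],\qquad\psi_t=\partial_\nu\Psi_t .
\]
The gradient of the affine function $z-z_t(w)$ has length $1+o(1)$. Derivatives that fall on $\kappa$ or on the factor $\eta$ contribute $o(\lambda)$ each. Thus $|\psi_t|_r\le(1-\epsilon)L+o(1)$. Moreover, $|\psi_t|\le Cn^{-r/2}$, and its support has probability $O(\ell^4n^{-1/2})$. For all $|t'|\le2\ell^3$ it follows that
\begin{equation}\label{psinorm}
m_{t'}\pm\psi_t\in\N_n(L),\qquad\|\psi_t\|_{m_{t'}}\le n^{1/4-r/2+o(1)} .
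\end{equation}
The same holds for signed sums of such functions over patches with disjoint supports.

Let $q=\lceil\ell^2/h\rceil$ and $t_j=t+jhe$ for $|j|\le q$. By (\ref{zt}) and (\ref{patch}), on the support of $\kappa$,
\[
\lambda\{z_{m_{t_j}}(w)-z_t(w)\}=-j\pi+O(\ell^{-1/2}).
\]
The factor $\eta$ equals one at these crossing points. Since $\lambda^{-r-1}=a^{r+1}\delta_n$, Lemma \ref{lem:target} gives
\begin{equation}\label{osc}
(-1)^j\bar D^{\rm o}(m_{t_j},\psi_t)=\delta_n\Big\{\gamma+o\Big(\int\kappa\Big)\Big\},\qquad
\gamma=2(1-\epsilon)L\,\mathcal E(0)\,a^{r+1}\int_\B\kappa f .
\end{equation}

\paragraph{Step 3: The estimator cannot oscillate.}
Consider the polynomial $F(\xi)=\Lambda^{\rm o}(m_{t+\xi e},\psi_t)$ on the rectangle $|{\rm Re}\,\xi|\le(q+1/2)h$, $|{\rm Im}\,\xi|\le Y$. Apply Lemma \ref{lem:hcr}(a) at $m=m_{t+({\rm Re}\,\xi)e}$, with $\chi=i({\rm Im}\,\xi)n^{-1/2}e\T\varphi$. By (\ref{info}) and (\ref{psinorm}),
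\[
\max|F|\le n^{-\alpha/2+1/4-r/2+\tau/2+o(1)} .
\]
The residue theorem on this rectangle gives
\[
\sum_{|j|\le q}(-1)^je^{-(jh/Y)^2}F(jh)=\frac1{2\pi i}\oint\frac{Y\,e^{-\xi^2/Y^2}F(\xi)}{\sin(Y\xi)}\,d\xi .
\]
On the horizontal sides, $|\sin(Y\xi)|\ge\sinh(Y^2)\ge n^\tau/3$ and the Gaussian factor is bounded. On the vertical sides, $|\sin(Y\xi)|\ge1$ and the Gaussian factor is at most $\exp(1-\ell^3/\tau)$.

Let $\pi_j$ be the probabilities proportional to $e^{-(jh/Y)^2}$ on $|j|\le q$. Their normalizing constant is at least one, so
\[
\Big|\sum_j\pi_j(-1)^jF(jh)\Big|\le n^{-(r+1)/2-(\tau-3/2+\alpha)/2+o(1)}=o\Big(\delta_n\int\kappa\Big).
\]
As $b_n=\Lambda-\bar D$, comparison with (\ref{osc}) yields, for every $|t|\le\ell^3$,
\begin{equation}\label{onepatch}
\sum_j\pi_j\,|b_n^{\rm o}(m_{t+jhe},\psi_t)|\ge\delta_n\Big\{\gamma-o\Big(\int\kappa\Big)\Big\}.
\end{equation}
The left side is at most $\sup_{\N_n(L)}|b_n|$.

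Now take a single patch with $\kappa=1$ on $\B\cap\X$, $e=\Sigma^{-1}e_0/(e_0\T\Sigma^{-1}e_0)^{1/2}$ and $a=\varsigma_*$. It satisfies (\ref{patch}) exactly. Letting $\epsilon\downarrow0$ and $\tau\downarrow3/2-\alpha$ after $n\to\infty$ proves the bound with $J_r^*$. If $p=1$ and $\B=\{w\}$, the patch $\kappa=1$, $e=\bw/(\bw\T\Sigma\bw)^{1/2}$, $a=\varsigma(w)$ proves it with $J_r$.

\paragraph{Step 4: Adding the patches.}
Let $p\ge2$ and $\alpha>5/2-2r$. Cover $\B\cap\X$ by $O(\ell^{3(p-1)})$ grid cubes in $\B$ of side $\ell^{-3}$, with centres $w_k$. Let $\kappa_k$ be a rescaled copy of one fixed bump function, supported inside cube $k$, whose integral is at least $1-\epsilon$ times the volume of the cube. With $e_k=\bw_k/(\bw_k\T\Sigma\bw_k)^{1/2}$ and $a_k=\varsigma(w_k)$, these are patches. Their constants $\gamma_k$ in (\ref{osc}) form a Riemann sum, and
\begin{equation}\label{riemann}
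\liminf_n\sum_k\gamma_k\ge2(1-\epsilon)^3\K_{r+1}LJ_r .
\end{equation}

Write $\psi_{k,t}$ for the perturbations of patch $k$, and put $B_k(t')=\sup_{|t|\le\ell^3}|b_n^{\rm o}(m_{t'},\psi_{k,t})|$. Integrate (\ref{onepatch}) over the ball $|t|\le\ell^3$. All the translates of this ball that occur lie in the ball of radius $\ell^3+C\ell^2$, whose volume is larger by a factor $1+o(1)$. After summing over $k$, we find a point $t'$ in the larger ball with
\[
\sum_kB_k(t')\ge\delta_n\Big\{\sum_k\gamma_k-o(1)\Big\}.
\]
Choose $\psi_k=\pm\psi_{k,t(k)}$ with $b_n^{\rm o}(m_{t'},\psi_k)\ge(1-1/n)B_k(t')$, and let $\psi=\sum_k\psi_k$.

By Lemma \ref{lem:target}, $\bar D^{\rm o}(m_{t'},\psi)=\sum_k\bar D^{\rm o}(m_{t'},\psi_k)+o(\delta_n)$. By Lemma \ref{lem:hcr}(b) and (\ref{psinorm}), the same identity holds for $\Lambda^{\rm o}$ with error $n^{-\alpha/2+3/4-3r/2+o(1)}$. This is $o(\delta_n)$ because $\alpha>5/2-2r$. Since $m_{t'}\pm\psi\in\N_n(L)$, we conclude that
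\[
\sup_{\N_n(L)}|b_n|\ge b_n^{\rm o}(m_{t'},\psi)\ge\delta_n\Big\{\sum_k\gamma_k-o(1)\Big\}.
\]
Together with (\ref{riemann}), and with $\epsilon\downarrow0$ and $\tau\downarrow3/2-\alpha$, this proves Theorem \ref{thm:lower}. \qed

\section{Asymptotic Properties of $\hat D_{H,\tau}$}\label{app:upper}
Let $m\in\N_n(L)$, $\mu=\mu(m)$, $\bar\theta=\bar\theta(m)$ and $\varrho=\ell^2n^{-1/2}$. By Hoeffding's inequality, the following holds outside an event of probability $C\exp(-\ell^3/C)$. We have $|\tilde\mu-\mu|\le\varrho$, and each of the $O(\ell^p)$ pilot cell means is within $n^{-1/4}$ of its expectation. As $m$ is Lipschitz, it follows that $\E|\hat m-m_0|=o(1)$, $\tilde\theta\to\bar\theta_0$ and $\hat\Sigma\to\Sigma$.

We condition on such a pilot sample until Step 5. All bounds are uniform in it and in $m$. We will use the Paley--Wiener bounds
\begin{equation}\label{pw}
|H(\xi)|\le Ce^{|{\rm Im}\,\xi|},\qquad|H'(\xi)|\le C_k(1+|\xi|)^{-k}e^{|{\rm Im}\,\xi|}\quad\text{for every }k .
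\end{equation}

\paragraph{Step 1: The Taylor remainder.}
By Condition \ref{c2} and the inverse function theorem, $\vartheta$ is holomorphic on a fixed complex ball about $\mu(m_0)$. For $x\in\X$, (\ref{pw}) gives $|F_x|\le M=\exp(C\ell^{5/2})$ on the complex ball of radius $6\varrho$ about $\tilde\mu$. The Taylor term of degree $j$ at a displacement $\xi$ is thus at most $M\{|\xi|/(6\varrho)\}^j$. Since $d\ge\ell^3$, the difference $F_x-P_x$ is negligible within distance $3\varrho$ of $\tilde\mu$. By Cauchy's estimate, so is its gradient at $\mu$. Also, for every complex vector $\zeta$,
\begin{equation}\label{growth}
|P_x(\mu+\zeta)|\le dM(2+|\zeta|/\varrho)^d .
\end{equation}

\paragraph{Step 2: The Hoeffding decomposition.}
Let $Q^{(j)}(u_1,\dots,u_j)$ be the kernel of the $j$th derivative of $Q$ at $m$. Fix $\mathcal I$ with $|\mathcal I|=j$. The sets $\mathcal I'\supseteq\mathcal I$ with $k_s$ further elements in each stratum $s$ have total weight
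\[
\sum W_{\mathcal I'}=W_{\mathcal I}\prod_s\rho_s^{k_s}/k_s! .
\]
Integrate out the observations outside $\mathcal I$ in the terms of $\hat Q$ indexed by $\mathcal I'\supseteq\mathcal I$. By the multinomial theorem, the result is $W_{\mathcal I}\prod_{i\in\mathcal I}\{y_i-\hat m(u_i)\}$ times
\[
\sum_{k\ge0}\frac{(j+k)!}{k!}\E\Big\{Q_{j+k}(u_{\mathcal I},u_1',\dots,u_k')\prod_{l\le k}(m-\hat m)(u_l')\,\Big|\,u_{\mathcal I}\Big\}=Q^{(j)}(u_{\mathcal I}).
\]
The Hoeffding component of $\hat Q$ at $\mathcal I$ is obtained by centring this product in each of its arguments. In particular $\E\hat Q=Q(m)$, and the components of order one have total variance
\[
V_1=\sum_s\frac{\rho_s^2}{n_s'}\var_s\big[Q^{(1)}(u)\{y-\hat m(u)\}\big].
\]
Centring does not increase second moments. Hence the components of order $j$ have total variance
\begin{equation}\label{Vj}
V_j\le\frac1{j!}\int\{Q^{(j)}\}^2d\Omega^{\otimes j},\qquad\text{where}\quad\int a\,d\Omega=\sum_s\frac{\rho_s^2}{n_s'-d}\E_s\{a(u)(y-\hat m)^2\}.
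\end{equation}
The measure $\Omega$ is at most $C/n$ times the law of $u$, and $\Gamma_n=\int\bx\bx\T d\Omega$ satisfies $n\Gamma_n\to\Gamma$.

\paragraph{Step 3: The bias.}
Let $\phi=\sum_s\rho_sf_s\{1-2m(\cdot,s)\}$. By Step 1, up to a negligible term,
\[
Q(m)-\bar D(m)=\int\phi(x)\,R_H^{(r)}\{\lambda(x)(\bar\theta\T\bx-c)\}\,dx .
\]
Write $x=w+z\tilde\nu$, where $w$ now lies on the pilot boundary and $\tilde\nu\to\nu$ is its unit normal. Along each normal line $\lambda$ is constant, and $\bar\theta\T\bx-c=a\{z-z(w)\}$. Here $a\to|\beta_0|$, and $z(w)\to0$ for bounded $w$. After $r$ integrations by parts, the integral equals
\[
(-1)^r\int\{a\lambda(w)\}^{-r-1}\int R_H(t)\,\partial_{\tilde\nu}^r\phi\Big[w+\Big\{z(w)+\frac t{a\lambda(w)}\Big\}\tilde\nu\Big]\,dt\,dw .
\]
Only bounded $w$ contribute, and $a\lambda(w)=(\tau n\ell)^{1/2}/\{\varsigma(w)+o(1)\}$ for these. Leibniz's rule gives $|\partial^r_{\tilde\nu}(\phi-\phi_0)|\le2Lf+o(1)$. Both $f$ and the $r$th derivatives of $\phi_0$ are bounded and uniformly continuous. Dominated convergence in $t$ now proves (\ref{ub:bias}) with $Q(m)-\bar D(m)$ in place of $b_n(m)$.

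\paragraph{Step 4: The variance.}
Put $G(\cdot)=\E\{(1-2m)P_x(\cdot)\}$. Then $Q^{(1)}(u)=1-2P_x(\mu)+\nabla G(\mu)\T\bx$, and for $j\ge2$,
\[
Q^{(j)}=\nabla^jG(\mu)[\bx_1,\dots,\bx_j]-2\sum_{l=1}^j\nabla^{j-1}P_{x_l}(\mu)[\bx_k:k\ne l].
\]
Let $\tilde G(\theta)=\int\phi(x)H\{\lambda(x)(\theta\T\bx-c)\}\,dx$. The coordinates of Step 3 show that $\nabla\tilde G(\bar\theta)\to|\beta_0|^{-1}\int_\B\phi_0\bx=\dot D$. By Step 1, $\nabla G(\mu)\to A^{-1}\dot D$, and $P_x(\mu)$ converges boundedly to $I(\bar\theta_0\T\bx>c)$ off $\B$. Hence $nV_1\to\sigma^2$.

For the higher orders, let $\zeta$ have independent real and imaginary parts with law $N(0,\Gamma_n/2)$. Every real polynomial $P$ satisfies
\[
\E|P(\mu+\zeta)|^2=\sum_j\frac1{j!}\int\{\nabla^jP(\mu)[\bx_1,\dots,\bx_j]\}^2d\Omega^{\otimes j}.
\]
This follows by whitening, since a standard complex Gaussian variable $Z$ has $\E Z^j\bar Z^k=j!\,I(j=k)$. With (\ref{Vj}), the Cauchy--Schwarz inequality and $j\le d$, we obtain
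\begin{equation}\label{fock}
\begin{split}
\sum_{j\ge2}V_j\le{}&2\E|G(\mu+\zeta)-G(\mu)-\nabla G(\mu)\T\zeta|^2\\
&+8d\int\E|P_x(\mu+\zeta)-P_x(\mu)|^2\,d\Omega .
\end{split}
\end{equation}
We have ${\rm P}(|\zeta|>\varrho)\le C\exp(-\ell^4/C)$ and $\E(2+|\zeta|/\varrho)^{4d}\le C^d$. By (\ref{growth}) and the Cauchy--Schwarz inequality, the event $|\zeta|>\varrho$ contributes negligibly to (\ref{fock}). On its complement, Step 1 lets us replace $P_x$ by $F_x$ and $G$ by $\tilde G\circ\vartheta$.

For $|\zeta|\le\varrho$, let $\Delta=\vartheta(\mu+\zeta)-\bar\theta=\nabla\vartheta(\mu)\zeta+O(\varrho^2)$, and define
\[
U(x)=\sup_{0\le t\le1}\big|H'[\lambda(x)\{(\bar\theta+t\Delta)\T\bx-c\}]\big| .
\]
Set $U=0$ when $|\zeta|>\varrho$. Since $\lambda\varrho^2\to0$, the Gaussian moment generating function gives
\[
\E\big\{e^{2\lambda(x)|{\rm Im}\,\Delta\T\bx|};\,|\zeta|\le\varrho\big\}\le C\exp\big[\{1+o(1)\}\lambda(x)^2\,\bx\T\Sigma\bx/n\big].
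\]
Fix a small $\epsilon>0$. The right side is at most $n^C$ on $\X$, and is $n^{\tau+o(1)}$ on the strip $\{x\in\X:|\bar\theta\T\bx-c|\le n^{-1/2+\epsilon}\}$. By (\ref{pw}), $\E U(x)^2$ is at most $n^{\tau+o(1)}$ on the strip and is negligible elsewhere in $\X$. The strip has volume $O(n^{-1/2+\epsilon})$.

Now $|F_x(\mu+\zeta)-F_x(\mu)|\le C\ell^{5/2}U(x)$. The second term of (\ref{fock}) is therefore at most $n^{\tau-3/2+\epsilon+o(1)}$. For the first term, one integration by parts along $\tilde\nu$ gives, for $\theta=\bar\theta+t\Delta$ with slopes $\beta$,
\[
\nabla^2\tilde G(\theta)=-\frac1{\beta\T\tilde\nu}\int\partial_{\tilde\nu}(\phi\,\bx\bx\T)\,\lambda(x)H'\{\lambda(x)(\theta\T\bx-c)\}\,dx .
\]
The Taylor remainder in (\ref{fock}) is thus at most $C\varrho^2(1+\int_\X\lambda U)$. By Minkowski's inequality, its second moment is at most $n^{\tau-2+2\epsilon+o(1)}$. Since $\epsilon$ is arbitrary, $\sum_{j\ge2}V_j\le n^{\tau-3/2+o(1)}$.

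\paragraph{Step 5: Truncation.}
The squared conditional bias is $o(1/n)$, so (\ref{ub:var}) holds conditionally for $\hat Q$. Truncation does not increase the squared error. It changes the conditional mean by at most $n^{-r-1}\E\hat Q^2=O(n^{-r-1})$. The excluded pilot samples contribute negligibly, since $|\hat D_{H,\tau}|\le n^{r+1}$. This proves Theorem \ref{thm:upper}. \qed

\section{Proofs of the Corollaries}\label{app:cor}
We use the following classical result (Krein, 1938; see Littmann, 2005). There is a real entire function of exponential type one whose difference $R$ from $t_+^r/r!$ has $\|R\|_1=\K_{r+1}$. With the convention $\hat R(\xi)=\int R(t)e^{-i\xi t}dt$, it satisfies $\hat R(\xi)=-(i\xi)^{-r-1}$ for $|\xi|\ge1$.

We claim that $\inf_H\|R_H\|_1\le\K_{r+1}$. Take any smoothing step $H_*$. Then $R-R_{H_*}$ is integrable and has spectrum in $[-1,1]$. Let $\eta$ be real, with $\eta(0)=1$ and with $\hat\eta$ smooth and supported in $[-1,1]$. Put
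\[
R_\epsilon(t)=R_{H_*}(t)+\{R(t)-R_{H_*}(t)\}\eta(\epsilon t).
\]
Then $R_\epsilon\to R$ in $L^1$ as $\epsilon\downarrow0$, and $\hat R_\epsilon$ is smooth. The function $1+(i\xi)^{r+1}\hat R_\epsilon(\xi)$ vanishes for $|\xi|\ge1+\epsilon$ and is $1+O(\xi^{r+1})$ at zero. After a dilation by $1+\epsilon$, it is the Fourier transform of $H'$ for a smoothing step with $\|R_H\|_1=(1+\epsilon)^{r+1}\|R_\epsilon\|_1$. This proves the claim.

For Corollary \ref{cor:exact}, take $\tau<3/2-\alpha$ and use $\hat D_{H,\tau}-(\tau n\ell)^{-(r+1)/2}b_0\int R_H$. By (\ref{ub:var}), it meets the variance constraint for large $n$. In (\ref{ub:bias}), let $\tau\uparrow3/2-\alpha$ and take the infimum over $H$. The resulting bound matches Theorem \ref{thm:lower}.

Corollary \ref{cor:point}(i) is Theorem \ref{thm:upper} with $L=0$. For (ii), the set in question is contained in the union over $k\ge2$ of
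\[
\mathcal F_k=\{m\in\M_*:|b_n(m)|\le k\epsilon_n(n\log n)^{-(r+1)/2}\text{ for all }n\ge k\}.
\]
Each $\mathcal F_k$ is closed in $\M_*$, because each $b_n$ is continuous. If $\mathcal F_k$ contained a ball about some $m_0$, it would contain $\N_n(L)$ for some $L>0$ and all large $n$. This contradicts Theorem \ref{thm:lower} with $\alpha=-2C$. So each $\mathcal F_k$ is nowhere dense, and Baire's theorem completes the proof. \qed

\section{Ensemble Cross-Validation and the Brier Score}\label{app:prop}
\begin{proof}[Proof of Proposition \ref{prop:ens}]
We work under $m_0$ and compute $\dot\Lambda_{m_0}$ for the ensemble $T$. Fix observations $i\ne j$. Hoeffding's inequality gives an event, determined by the other observations and with negligible complement, on which the following holds for all bounded values of observations $i$ and $j$. Each normalized estimating function is $O(\ell n^{-1/2})$ at $\bar\theta_0$, and its Jacobian is $-A+o(1)$ in any shrinking neighborhood of $\bar\theta_0$. Each fit therefore exists, lies within $O(\ell n^{-1/2})$ of $\bar\theta_0$, and has derivative $O(1/n)$ in $x_j$. With the maximal inequality for the Vapnik--Chervonenkis class of half-spaces, this gives $\var\,T=O(\ell^2/n)$.

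By the central limit theorem, the full-sample fit has asymptotic variance
\[
\Sigma_{\rm SL}=A^{-1}\sum_s\frac{\rho_s^2}{\rho_{1s}}{\rm cov}_s[\bx\{y-g(\bar\theta_0\T\bx)\}]A^{-1}\succeq\Sigma ,
\]
whatever the value of observation $i$. The CV fits have $K/(K-1)$ times this variance. Define $\varsigma_{\rm SL}\ge\varsigma$ accordingly. Let $\Phi_w$ be the distribution function of the mixture
\[
\omega N\{0,\varsigma_{\rm SL}^2(w)\}+(1-\omega)N\{0,K\varsigma_{\rm SL}^2(w)/(K-1)\}.
\]

Suppose that observation $i$ lies in stratum $s$ at $x_i=w+n^{-1/2}t\nu$, with $w$ and $t$ bounded. Changing $y_i$ from $0$ to $1$ changes its own term in $T$ by $(\rho_s/n_s)\{1-2\Phi_w(t)+o(1)\}$ in expectation. It also moves the full-sample fit by $(\rho_s/n_s)\{A^{-1}\bw+o(1)\}$.

To find the effect on the term of observation $j$, fix $y_j$ and write $x_j=w'+z\nu$. The fitted linear predictor at $x_j$ has derivative $|\beta_0|+o(1)$ in $z$. The point at which it crosses $c$ therefore moves by
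\[
-(\rho_s/n_s)\{(\bw')\T A^{-1}\bw+o(1)\}/|\beta_0| .
\]
Integrating over $(x_j,y_j)$ and summing over $j$ gives a change of $(\rho_s/n_s)\{\dot D\T A^{-1}\bw+o(1)\}$ in the apparent error. The change in the CV error is the same. Indeed, a fraction $(K-1)/K$ of the fits use observation $i$, and each of them moves $K/(K-1)$ times as far. Altogether,
\begin{equation}\label{flip}
\E(T|_{y_i=1}-T|_{y_i=0}\mid u_i)=\frac{\rho_s}{n_s}\{1-2\Phi_w(t)+\dot D\T A^{-1}\bw+o(1)\}.
\end{equation}

Let $0<L'<L$. Choose a smooth, compactly supported $\Psi_0$ with $|\Psi_0''|\le L'$ and $\Psi_0(t)=L't^2/2$ for $|t|\le M$. Put $\Psi=n^{-1}\kappa(w)\Psi_0(n^{1/2}z)$ and $\psi=\partial_\nu\Psi$, where $\kappa$ is a fixed smooth cutoff with values in $[0,1]$ that equals one on $\B\cap\X$. Then $m_0\pm\psi\in\N_n(L)$ and $\|\psi\|_{m_0}=O(n^{-1/4})$.

Since $\Psi_0(0)=0$, Lemma \ref{lem:target} gives $\bar D^{\rm o}(m_0,\psi)=o(1/n)$. The terms of (\ref{flip}) that are constant in $t$ integrate to zero against $\Psi_0'$. Lemma \ref{lem:hcr}(b) therefore yields
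\[
n\,b_n^{\rm o}(m_0,\psi)\to-2\int_\B f(w)\int\Psi_0'(t)\Phi_w(t)\,dt\,dw=2\int_\B f(w)\int\Psi_0\,d\Phi_w\,dw .
\]
As $|\Psi_0(t)|\le Lt^2/2$, we may let $M\to\infty$ and $L'\uparrow L$. The limit is $L\{(K-\omega)/(K-1)\}\int_\B\varsigma_{\rm SL}^2f$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:brier}]
Use the construction of Section \ref{sec:est} with $F_x(\mu)=g\{\vartheta(\mu)\T\bx\}$ and
\[
Q(m)=\E\big[m-2mP_x\{\mu(m)\}+P_x\{\mu(m)\}^2\big],
\]
which has degree at most $2d$. Truncate $\hat Q$ at $\pm\exp(\ell^2)$. Now $F_x$ is holomorphic and bounded on a fixed complex ball. On the pilot event of Appendix \ref{app:upper}, $Q(m)$ therefore differs negligibly from the Brier score.

Step 2 and the bound (\ref{fock}) apply with $2d$ in place of $d$ and with $G=\E(P_x^2-2mP_x)$. The first two derivatives of $F_x$ are bounded, so $V_1=O(1/n)$ and $\sum_{j\ge2}V_j=O(\varrho^4+d\varrho^2/n)=o(1/n)$. Truncation changes the conditional mean by $O\{\exp(-\ell^2)\}$. The excluded pilot samples contribute $O\{\exp(2\ell^2-\ell^3/C)\}$ to the first two moments. Both amounts are negligible.
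\end{proof}

\end{document}
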